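# Score-Based Regression with Deferral: Existence, Uniqueness and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In classification with deferral, the score-based formulation gives each expert a score and compares it with the outputs of the predictor. Mao, Mohri and Zhong (2024) set this formulation aside for regression. We show that it has a regression counterpart in which the predicted value is its own score. The system defers when an expert's score exceeds the prediction, and each score is trained separately, with a convex loss built from the tangent lines of the regression loss. This *tangent surrogate* is supported by $\mathcal H$-consistency bounds for every differentiable convex loss.

We then prove that the construction can be unavoidable. With one expert and a non-mixable loss, such as the Huber loss, every consistent surrogate that is jointly convex in the predictor and the rejector is locally a tangent surrogate. This leads to a characterization of the convex losses of the residual: a consistent jointly convex surrogate exists if and only if the loss is differentiable or mixable. We also determine the optimal exponent of the consistency bound for every such loss. For the absolute loss, no such surrogate exists, even with a constant abstention cost.

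## 1. Introduction

A regression system with deferral must produce a prediction and decide whether an expert would do better. Mao, Mohri and Zhong (2024) learn a predictor for the first task and a separate rejector for the second. They argue that the score-based formulation is inapplicable to regression, and that a predicted value cannot be read as a measure of confidence.

Can a predicted value nevertheless serve as a score? More precisely, can one train the predictor by ordinary regression, train one score per expert without access to the predictor, and follow whichever of these numbers is largest? This seems unlikely, since a predicted price says little about its own error.

We show that it is possible exactly when the loss is differentiable. An expert's score need not measure the expert's cost. It can instead be a threshold on the label scale, which lies above the optimal prediction precisely when the expert is better. Section 3 gives a convex loss that learns this threshold.

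Section 4 gives a second convex surrogate, for mixable losses, which is not score-based. Section 5 contains our main technical result: for non-mixable losses, convexity and consistency force the construction of Section 3. Section 6 combines these results into a characterization with optimal exponents.

**Previous related work.** The closest work is that of Mao et al. (2024), whose single-stage surrogates generalize those of Cheng et al. (2023). These surrogates multiply the regression loss by a function of the rejector and are in general not jointly convex. Li et al. (2023) point out this difficulty and fit the predictor first, then a rejector that depends on it. None of these papers determines when a convex surrogate exists.

In classification, the score-based formulation is due to Mozannar and Sontag (2020). Verma and Nalisnick (2022) and Montreuil et al. (2026) train expert scores separately, and the latter obtain constants independent of the number of experts at a fixed per-expert weight. There, the outputs being compared all estimate probabilities of being correct, which a regression output does not. Ni et al. (2019) identify obstacles to calibrated predictor-rejector surrogates in multi-class classification.

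Several ideas come from property elicitation. Frongillo and Kash (2021) elicit a minimizer together with its Bayes risk by weighting the loss with a function of a second report, a pattern followed in Section 4. Lemma 9 is a nonsmooth form of Osband's principle (see Fissler and Ziegel, 2016), related to the flats of Finocchiaro et al. (2021). Frongillo and Waggoner (2021) prove a square-root barrier for smooth surrogates of discrete losses. Our barrier also covers nonsmooth surrogates.

Mixability is due to Vovk (1998). We use the curvature criterion of Haussler et al. (1998), imposed uniformly over pairs of labels. Kamalaruban et al. (2015) study how to turn mixable losses into exp-concave ones.

## 2. Preliminaries

**Regression with deferral.** The label space is $\mathcal Y=[0,D]$, and predicting $h\in\mathcal Y$ incurs the loss $\rho(h-y)$. Throughout, $\rho\colon\mathbb R\to\mathbb R_+$ is convex, $\rho(0)=0$, and $\rho(t)\to\infty$ as $|t|\to\infty$. There are $n_e$ experts, whose costs $c_j(x,y)$ are arbitrary measurable functions with values in a compact interval $\mathcal C$. This interval may be a single point. It may also contain negative values, which amounts to charging the predictor a base cost.

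At each input, the learner outputs a prediction $h$ and margins $r\in\mathbb R^{n_e}$. With $r_0=0$, it takes an action $\mathsf r\in\operatorname{argmin}_{0\le j\le n_e}r_j$. In the notation of Mao et al. (2024), $r_j=r(x,0)-r(x,j)$. The deferral loss is
$$L_{\rm def}=\rho(h-y)1_{\mathsf r=0}+\sum_{j=1}^{n_e}c_j1_{\mathsf r=j}.$$

**Surrogate losses.** A *convex surrogate* is a continuous function $\Psi(h,r,y,c)$ that is bounded below and jointly convex in $(h,r)\in\mathcal Y\times\mathbb R^{n_e}$. It is *score-based* if
$$\Psi=\rho(h-y)+\sum_{j=1}^{n_e}\Theta(s_j,y,c_j),\qquad s_j=h-r_j.\tag{1}$$
In that case one learns $h,s_1,\dots,s_{n_e}$ separately, and the action is the index of the largest of these numbers.

**Consistency.** A family $\mathcal F$ of hypotheses $(h,r)$ is *complete* if its values at each input cover $\mathcal Y\times\mathbb R^{n_e}$. For a loss $\ell$, write
$$\Delta_\ell=\mathcal E_\ell(h,r)-\mathcal E^*_\ell(\mathcal F)+\mathcal M_\ell(\mathcal F).$$
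Here $\mathcal E_\ell$ is the expected loss, $\mathcal E^*_\ell(\mathcal F)$ its infimum over $\mathcal F$, and $\mathcal M_\ell(\mathcal F)=\mathcal E_\ell^*(\mathcal F)-\mathbb E_x\inf_{\mathcal F}\mathbb E_{y|x}[\ell]$ the minimizability gap. Thus $\Delta_\ell$ is the expected conditional regret. An inequality $\Delta_{L_{\rm def}}\le\Gamma(\Delta_\Psi)$ is an $\mathcal H$-consistency bound (Awasthi et al., 2022).

Now let $\mathcal F$ contain all measurable hypotheses. We call $\Psi$ *consistent* if $\Delta_\Psi\to0$ implies $\Delta_{L_{\rm def}}\to0$, for all distributions and cost functions. It *has exponent* $\alpha\in(0,1]$ if $\Delta_{L_{\rm def}}\le\beta\Delta_\Psi^\alpha$ for a single constant $\beta$. Since $L_{\rm def}$ is bounded, one exponent implies all smaller ones.

**Mixability.** The loss $\rho$ is *mixable on* a compact set $J$ if there are $\eta>0$ and $\gamma\in\mathbb R$ such that
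$$\rho''+\gamma\rho'\ge\eta\,(\rho')^2\quad\text{almost everywhere on }J.\tag{2}$$
It is *mixable* if this holds on every compact interval. Exp-concave losses satisfy (2) with $\gamma=0$. A loss with affine pieces of both positive and negative slope is not mixable.

## 3. Score-based scenario

Assume that $\rho$ is differentiable. For $s\in\mathcal Y$, the tangent to $\rho(\cdot-y)$ at $s$ has intercept
$$T(s,y)=\rho(s-y)-s\rho'(s-y).$$
Extend $T(\cdot,y)$ continuously to $\mathbb R$, with slope $-1$ outside $\mathcal Y$. The *tangent surrogate* is (1) with
$$\Theta(s,y,c)=\frac1D\int_0^s\big(c-T(t,y)\big)\,dt.\tag{3}$$
For the squared loss, $D\,\Theta=s^3/3+(c-y^2)s$ when $s\in\mathcal Y$.

To see why this works, fix an input and denote conditional expectations by bars. The function $\bar T$ is nonincreasing. At an optimal prediction $h^*$, the tangent to the expected loss is horizontal, so $\bar T(h^*)$ is the Bayes risk. An optimal score satisfies $\bar T(s_j^*)=\bar c_j$. Thus all actions are ranked on one scale, on which the predictor sits at its own prediction.

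**Theorem 1.** *Let $\rho$ be differentiable, and let $\omega$ be the modulus of continuity of $\rho'$ on $[-D,D]$. The tangent surrogate is convex. For every complete family and every distribution,*
$$\Delta_{L_{\rm def}}\le\Delta_\Psi+\inf_{\delta>0}\Big\{\frac{D\Delta_\Psi}{\delta}+2D\omega(\delta)+2\delta\Big\}.$$

The proof is in Appendix B. Taking $\delta=\Delta_\Psi^{1/(1+\nu)}$ when $0<\Delta_\Psi\le1$ gives the following.

**Corollary 2.** *The tangent surrogate is consistent. If $\rho'$ is Hölder continuous of order $\nu\in(0,1]$ on $[-D,D]$, it has exponent $\nu/(1+\nu)$, with a constant independent of $n_e$.*

Since (3) does not involve $h$, the expert scores can be learned before the predictor. The predictor can later be replaced, or an expert added, without retraining anything else.

## 4. Predictor-rejector scenario

When $\rho$ has a kink, curvature can replace differentiability, at the price of coupling $h$ and $r$. Assume (2) on $[-D,D]$, and let $K$ be the maximum of $|\rho(h-y)-c|$ over $h,y\in\mathcal Y$ and $c\in\mathcal C$. Define
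$$\Lambda(h,y)=\frac1\eta\int_y^he^{\gamma t+|\gamma|D}\rho'(t-y)\,dt,$$
$$\Psi=\sum_{j=1}^{n_e}\Big[\Lambda(h,y)+\rho(h-y)(r_j+K)_+-c_jr_j+\tfrac12r_j^2\Big].\tag{4}$$

**Theorem 3.** *If $\rho$ is mixable on $[-D,D]$, then (4) is a convex surrogate. For every complete family and every distribution, $\Delta_{L_{\rm def}}\le\eta\Delta_\Psi+2\sqrt{\Delta_\Psi}$.*

The proof is in Appendix C.

## 5. Special case of a single expert

Our converse results use one expert. The learner then predicts when $r>0$ and defers when $r<0$. Let $G$ be the set of $h$ for which there are labels $0<y_+<h<y_-<D$ such that both $\rho(h-y_+)$ and $\rho(h-y_-)$ are positive and belong to $\mathcal C$. This set is open, since the labels can be translated along with $h$.

### 5.1 Limits on convex surrogates

**Theorem 4.** *Let $\Psi$ be a consistent convex surrogate, and assume that $G\ne\emptyset$.*

*(a) $\Psi$ has no exponent greater than $1/2$.*

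*(b) Suppose that on $I\times[0,r_0)$, for an open interval $I\subseteq G$ and some $r_0>0$,*
$$\Psi(h,r,y,c)=\lambda\rho(h-y)+F_{y,c}(r-\kappa h)\quad\text{for all }(y,c),\tag{5}$$
*with $\lambda>0$ and each $F_{y,c}$ convex. Then $\kappa\ne0$, and $\rho$ is differentiable on $I-(0,D)$. If $\Psi$ has exponent $\alpha$, then $\rho'$ is locally Hölder continuous of order $\alpha/(1-\alpha)$ on that set.*

The proof is in Appendix D. Every score-based surrogate satisfies (5) with $\lambda=\kappa=1$. Part (a) shows that the linear bounds obtained by Mao et al. (2024) with hinge and sigmoid losses are incompatible with joint convexity.

### 5.2 Uniqueness of the tangent surrogate

The next result assumes no separability or differentiability, of either the surrogate or the loss.

**Theorem 5.** *Let $J$ be compact, with $h_0-J\subset(0,D)$. Assume one of the following:*

*(i) $\rho$ is not mixable on $J$, and $\rho(J)$ lies in the interior of $\mathcal C$;*

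*(ii) $\mathcal C=\{c\}$ with $c>0$, and both solutions of $\rho(t)=c$ have neighborhoods in $J$ on which $\rho$ is affine.*

*If $\Psi$ is a consistent convex surrogate, then $\rho$ is differentiable on $h_0-(0,D)$. Moreover, there are constants $\lambda,m>0$, $\kappa\ne0$ and $h_*\in\mathbb R$, and a function $f$, such that*
$$\Psi=\lambda\rho(h-y)+\kappa m\int_{h_0}^{h-r/\kappa}\big[c-\rho(t-y)-(h_*-t)\rho'(t-y)\big]\,dt+f(y,c)$$
*for all $(y,c)$ and all $(h,r)$ near $(h_0,0)$ with $r\ge0$.*

The proof is in Appendix E. Up to scaling, this is the tangent surrogate with score $s=h-r/\kappa$, and with tangents evaluated at $h_*$ instead of $0$.

**Corollary 6.** *Regression with the absolute loss and a constant abstention cost $c>0$ has a consistent convex surrogate if and only if $D\le2c$.*

*Proof.* If $D>2c$, apply Theorem 5(ii) with $h_0=D/2$. The loss is not differentiable at $0$, so no such surrogate exists. If $D\le2c$, predicting $D/2$ is never worse than abstaining, so $|h-y|+(r-1)^2$ is consistent. ∎

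## 6. Characterization

We say that $\rho$ *admits* a surrogate of a given kind if one exists for every $D$, $\mathcal C$ and $n_e$.

**Theorem 7.** *Let $\alpha\in(0,1]$.*

1. *$\rho$ admits a consistent score-based convex surrogate if and only if it is differentiable. It admits one with exponent $\alpha$ if and only if $\alpha\le1/2$ and $\rho$ has a locally Hölder derivative of order $\alpha/(1-\alpha)$.*
2. *$\rho$ admits a consistent convex surrogate if and only if it is differentiable or mixable. It admits one with exponent $\alpha$ if and only if $\alpha\le1/2$ and $\rho$ either is mixable or has a locally Hölder derivative of order $\alpha/(1-\alpha)$.*

*Proof.* Sufficiency follows from Corollary 2 and Theorem 3. For necessity, take $J=[-R,R]$ with $R$ arbitrarily large, and set $n_e=1$, $h_0=R+1$, $D=2R+2$ and $\mathcal C=[-1,1+\max_J\rho]$. Then $h_0\in G$, so Theorem 4(a) gives $\alpha\le1/2$. A score-based surrogate has the form (5). If $\rho$ is not mixable, every consistent convex surrogate has that form near $(h_0,0)$, by Theorem 5(i). In both cases, Theorem 4(b) gives the stated regularity on $J$. ∎

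**Table 1.** Optimal exponents. "None" means that the loss admits no consistent surrogate of that kind.

| Loss | Score-based convex | Any convex |
|---|---|---|
| $\lvert t\rvert^p$, $p\ge2$ | $1/2$ | $1/2$ |
| Huber | $1/2$ | $1/2$ |
| $\lvert t\rvert^p$, $1<p<2$ | $1-1/p$ | $1/2$ |
| $\lvert t\rvert^p$, $1<p<2$, continued linearly beyond $\lvert t\rvert=1$ | $1-1/p$ | $1-1/p$ |
| $\lvert t\rvert+t^2$ | None | $1/2$ |
| Absolute, pinball, $\epsilon$-insensitive | None | None |

Positive costs suffice for every lower bound in Table 1. Indeed, Theorem 4 only requires $G\ne\emptyset$, and for the non-mixable entries $J$ can consist of two intervals on which $\rho$ is affine and positive.

The converse results concern the outputs $(h,r)$ and the decision rule of Section 2. They do not cover surrogates with auxiliary outputs or a nonlinear decoding of the prediction. The uniqueness in Theorem 5 is local, and holds on the side of the decision boundary where the learner predicts.

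## Appendix A. Useful lemmas

In Appendices A, D and E, $n_e=1$ and $\Psi$ is a consistent convex surrogate. Write $u=(h,r)$, $z=(y,c)$ and $\Psi_z(u)=\Psi(u,z)$. By continuity and convexity, the map $(u,z)\mapsto\partial\Psi_z(u)$ is locally bounded and has a closed graph on $0<h<D$. The letter $C$ denotes constants that may change from line to line.

A *weighting* $P$ assigns positive weights to finitely many pairs $z$ with distinct labels. After normalization, it is the conditional distribution at one input for some cost function. Let $\Psi_P$, $L_P(h)$ and $c_P$ be the weighted sums of $\Psi_z$, $\rho(h-y)$ and $c$, and let $L_P^*=\min_{\mathcal Y}L_P$. By consistency and continuity, every minimizer $(h,r)$ of $\Psi_P$ satisfies
$$r\ge0\ \Rightarrow\ L_P(h)=L_P^*\le c_P,\qquad r\le0\ \Rightarrow\ c_P\le L_P^*.\tag{6}$$

Set
$$V_z(h)=\partial\rho(h-y)\times\{\rho(h-y)-c\}.$$
The pair $z$ is *regular at $h$* if $\rho$ is differentiable at $h-y$. In that case $v_z(h)$ denotes the only element of $V_z(h)$. A *frame at $h$* consists of four regular pairs, with distinct labels in $(0,D)$, whose vectors $v_z(h)$ lie in the four open quadrants.

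Every $h\in G$ has frames, and their labels can avoid any finite set. To obtain one, keep the costs $\rho(h-y_\pm)$ and move each label $y_\pm$ slightly in both directions. Translating the labels by a small amount $h'-h$ gives a frame at $h'$ with the same vectors. The vectors of a frame positively span $\mathbb R^2$. In particular, any vector in a fixed bounded set is a combination of them with coefficients in $[1,C]$.

**Lemma 8.** *Let $h\in G$. Let $P$ be a weighting whose pairs are regular at $h$ and include a frame, and suppose that $\sum_zP_zv_z(h)=(0,-w)$ with $w\ge0$. Then $\Psi_P$ has a minimizer $(h,r)$, with $r=0$ if $w=0$ and $r>0$ if $w>0$.*

*Proof.* We first show that $\Psi_P$ has bounded sublevel sets. Otherwise it is bounded above on a vertical ray. Since $\Psi$ is bounded below, so is each $\Psi_z$ in the frame. By convexity, each of these functions is then nonincreasing in that direction everywhere. Hence all weightings of the frame have minimizing sequences with the same sign of $r$. But the weightings with $\sum_zP_zv_z=(0,1)$ and $(0,-1)$ strictly favor opposite actions, which contradicts consistency.

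For small $\theta\in\mathbb R^2$, perturb the frame weights linearly to obtain $P_\theta$ with $\sum_zP_{\theta,z}v_z=(0,-w)+\theta$. The minimizer sets of $\Psi_{P_\theta}$ are nonempty, convex and uniformly bounded, and they have a closed graph in $\theta$.

If $w>0$, all these minimizers have $r>0$, by (6). If $w=0$, fix a small $\epsilon>0$. For sufficiently small $\theta_1$, (6) shows that all minimizers have $r>0$ at $\theta_2=-\epsilon$, and $r<0$ at $\theta_2=\epsilon$. By convexity and the closed graph, some intermediate $\theta_2$ has a minimizer with $r=0$.

In both cases, the first coordinate of the minimizer found minimizes $L_{P_\theta}$. It is therefore smaller than $h$ if $\theta_1>0$, and larger if $\theta_1<0$. Let $\theta\to0$ with each sign of $\theta_1$, and take a convex combination of two limit points. This gives a minimizer $(h,r)$ of $\Psi_P$ with $r\ge0$, and with $r=0$ if $w=0$. If $w>0$, then (6) gives $r>0$. ∎

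**Lemma 9.** *There are invertible matrices $W(h)$, continuous in $h\in G$, such that*
$$W(h)\,\partial\Psi_z(h,0)\subseteq V_z(h)\quad\text{for all }z.\tag{7}$$
*Let $(a(h),m(h))$ be the second row of $W(h)^{-1}$. Then $m(h)>0$. If $z$ is regular at $h$, then $\Psi_z$ is differentiable at $(h,0)$, and*
$$q_z(h):=\partial_r\Psi_z(h,0)=a(h)\rho'(h-y)+m(h)\big(\rho(h-y)-c\big).\tag{8}$$
*Moreover, let $h_0\in G$. For every $u=(h,r)$ near $(h_0,0)$ with $r>0$, there is a vector $X(u)$ such that*
$$X(u)\cdot\xi\in\partial\rho(h-y)\quad\text{for all }z\text{ and all }\xi\in\partial\Psi_z(u).\tag{9}$$
*As $u\to(h_0,0)$, $X(u)$ tends to the first row of $W(h_0)$.*

*Proof.* Fix $u=(h,r)$ with $h\in G$ and $r\ge0$. Let $\pi$ be the identity if $r=0$, and the projection on the first coordinate if $r>0$. By (6), for every weighting $P$ and all $\xi_z\in\partial\Psi_z(u)$,
$$\sum_zP_z\xi_z=0\ \Longrightarrow\ 0\in\sum_zP_z\,\pi V_z(h).\tag{10}$$

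Suppose that subgradients $\xi_z$ of a frame have a vanishing combination with positive coefficients. Adding a large multiple of this combination to any linear relation among the $\xi_z$ makes its coefficients positive. By (10), the $\pi v_z$ satisfy the same relation. Hence there is a linear map $W$ with $W\xi_z=\pi v_z$ on the frame.

Suppose also that these $\xi_z$ span $\mathbb R^2$, so that they span it positively. Let $z'$ have a label outside the frame, and let $\xi\in\partial\Psi_{z'}(u)$. Writing $-\xi$ as a positive combination of the $\xi_z$ and applying (10) gives $W\xi\in\pi V_{z'}(h)$. In particular, this holds on a second frame with disjoint labels. If the subgradients of that frame also span positively, repeating the last step with it removes the restriction on the label of $z'$.

For $r=0$, Lemma 8 supplies the vanishing combination. The matrix $W$ is invertible because the $v_z$ span $\mathbb R^2$, and so both frames have positively spanning subgradients. This proves (7) and (8).

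For $u$ near $(h_0,0)$, translate two frames from $h_0$ to $h$. Their subgradients at $u$ tend to the vectors $W(h_0)^{-1}v_z$, so they span positively. The argument above then gives (9), the limit of $X(u)$, and the continuity of $W$.

Finally, apply Lemma 8 with $w>0$. The point $(h,0)$ is not a minimizer, by (6), whereas some $(h,r)$ with $r>0$ is one. Hence $-m(h)w=\partial_r\Psi_P(h,0)<0$. ∎

**Lemma 10.** *Let $I\subseteq G$ be an open interval, and consider each $q_z$ on the points where $z$ is regular.*

*(a) If all the $q_z$ are nondecreasing on $I$, or all are nonincreasing, then $a$ is not identically zero on $I$.*

*(b) Let $a(h)\ne0$, and let $Z$ be a frame at $h$. There are $C,\delta_0>0$ such that, for all $z$ and $|h'-h|\le\delta_0$,*
$$|\rho'(h'-y)-\rho'(h-y)|\le C\max_{z'\in Z\cup\{z\}}|q_{z'}(h')-q_{z'}(h)|,$$
*whenever these pairs are regular at $h$ and $h'$.*

*(c) The $q_z$ are not all constant on $I$.*

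*Proof.* (a) Suppose that $a\equiv0$. Fix $h\in I$ and take the two pairs $(y_\pm,\rho(h-y_\pm))$. By (8), their functions $q_z$ change sign at $h$ in opposite directions, a contradiction.

(b) Put weight $1$ on $z$ and weights in $[1,C]$ on $Z$, so that $\sum P_{z'}v_{z'}(h)=0$. Distinct labels are not needed here. By (8),
$$\sum P_{z'}\big(q_{z'}(h')-q_{z'}(h)\big)=a(h')L_P'(h')+m(h')\big(L_P(h')-L_P(h)\big).$$
Convexity gives $0\le L_P(h')-L_P(h)\le|h'-h|\,|L_P'(h')|$. For small $\delta_0$, the right-hand side therefore has absolute value at least $|a(h)|\,|L_P'(h')|/2$. Since $L'_P(h)=0$ and all increments of $\rho'$ from $h$ to $h'$ have the same sign, $|L_P'(h')|\ge|\rho'(h'-y)-\rho'(h-y)|$.

(c) Otherwise, (a) and (b) show that for some $h\in I$, $\rho'$ is constant on $h-(0,D)$ outside a countable set. But $\rho'$ has opposite signs near $h-y_+$ and $h-y_-$. ∎

**Lemma 11.** *Suppose that $\Psi$ has exponent $\alpha<1$, and let $\nu=\alpha/(1-\alpha)$. For $0\le r\le1$ and $z$ regular at $h$,*
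$$0\le\partial_r^+\Psi_z(h,r)-q_z(h)\le Cr^\nu,$$
*uniformly in $z$ and locally uniformly in $h\in G$.*

*Proof.* Denote the difference by $g$. It is nonnegative and locally bounded. Assume that $g>0$, and set $w=g/m(h)$. Put weight $1$ on $z$ and weights in $[1,C]$ on a frame avoiding its label, so that $\sum P_{z'}v_{z'}(h)=(0,-w)$. Translating two fixed frames with disjoint labels makes $C$ locally uniform.

We have $\partial_r\Psi_P(h,0)=-g$, and $\partial_r^+\Psi_P(h,r)\ge0$ by convexity. By Lemma 8, $\Psi_P$ thus attains its global minimum on $\{h\}\times[0,r]$. The surrogate regret of $(h,0)$ is therefore at most $gr$. The outputs $(h,-\epsilon)$ defer, and have deferral regret $w$. Normalizing $P$ and letting $\epsilon\downarrow0$ gives $g/m(h)\le C(gr)^\alpha$, which is the claim. ∎

## Appendix B. Proof of Theorem 1

Let $0\le s<s'\le D$ and $d=\rho'(s'-y)-\rho'(s-y)$. Convexity of $\rho$ gives $sd\le T(s,y)-T(s',y)\le s'd$. Hence, for all real $s<s'$,
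$$0\le T(s,y)-T(s',y)\le D\omega(s'-s)+(s'-s).\tag{11}$$
Thus $\Theta$ is convex in $s$. It is continuous, and it is bounded below because it grows quadratically.

Fix an input. Let $\bar L(h)=\mathbb E[\rho(h-y)\mid x]$, $s_0=h$ and $\bar c_0=\bar L(h)$. Let $R_0,\dots,R_{n_e}$ be the conditional regrets of the terms of (1). Their sum $R$ is the conditional surrogate regret. We claim that for all $j\ge0$ and $\delta>0$,
$$|\bar c_j-\bar T(s_j)|\le DR_j/\delta+D\omega(\delta)+\delta.\tag{12}$$

For $j\ge1$, the derivative of the expected loss of score $j$ is $(\bar c_j-\bar T)/D$. Moving $s_j$ by $\delta$ in the descent direction and using (11) gives (12).

For $j=0$, the left-hand side is $h|\bar L'(h)|\le D|\bar L'(h)|$. If a descent step of length $\delta$ stays in $\mathcal Y$, then $|\bar L'(h)|\le R_0/\delta+\omega(\delta)$. Otherwise $|\bar L'(h)|\le\omega(\delta)$, since $\bar L'(0)\le0\le\bar L'(D)$. This proves (12).

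Let $j$ be the selected action, and let $k$ minimize $\bar c_k$ over $\{0,\dots,n_e\}$. The conditional deferral regret is at most $R_0+\bar c_j-\bar c_k$. Since $s_j\ge s_k$, we have $\bar T(s_j)\le\bar T(s_k)$. If $j\ne k$, apply (12) to both indices. In all cases, the regret is at most
$$R+DR/\delta+2D\omega(\delta)+2\delta.$$
Take expectations, then the infimum over $\delta$. ∎

## Appendix C. Proof of Theorem 3

Let $\phi(h,r)$ be one summand of (4). It is continuous and bounded below. The singular part of the distributional second derivative of $\rho$ is nonnegative, so (2) also holds between measures. In the sense of distributions,
$$\phi_{hh}\ge\Lambda_{hh}\ge\rho'(h-y)^2,\qquad\phi_{hr}=\rho'(h-y)1_{r>-K},\qquad\phi_{rr}\ge1.$$
The Hessian is positive semidefinite, so $\phi$ is convex.

Fix an input. Let $h^*$ minimize $\bar L$, and put $L^*=\bar L(h^*)$ and $R_0=\bar L(h)-L^*$. Set $r_0^*=0$ and $r_j^*=\bar c_j-L^*\ge-K$. The derivative of $\bar\Lambda$ is $\bar L'$ multiplied by a factor of at least $1/\eta$. Hence $\bar\Lambda(h)-\bar\Lambda(h^*)\ge R_0/\eta$. Also, $\bar L(h)(r_j+K)_+\ge L^*(r_j+K)$, with equality at $(h^*,r_j^*)$. Completing the square, the conditional surrogate regret satisfies
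$$R\ge\frac{R_0}\eta+\frac12\sum_j(r_j-r_j^*)^2.$$
Let $j$ be the selected action, and let $k$ minimize $r_k^*$. Since $r_j\le r_k$, the deferral regret is at most
$$R_0+r_j^*-r_k^*\le R_0+(r_j^*-r_j)-(r_k^*-r_k)\le\eta R+2\sqrt R.$$
Jensen's inequality completes the proof. ∎

## Appendix D. Proof of Theorem 4

**Part (a).** Suppose that $\Psi$ has an exponent greater than $1/2$. We may assume that it is less than $1$, so that Lemma 11 holds with $\nu>1$. Work on a small interval of $G$. Fix $z$, regular at $h$ and $h'$, and put $b(h)=\partial_h\Psi_z(h,0)$. For $0<r\le1$, convexity and Lemma 11 give
$$\begin{aligned}
\Psi_z(h,r)&\ge\Psi_z(h',0)+b(h')(h-h')+q_z(h')r,\\
\Psi_z(h,r)&\le\Psi_z(h',0)+b(h)(h-h')+q_z(h)r+Cr^{1+\nu}.
\end{aligned}$$
Subtract, and repeat with $h$ and $h'$ exchanged. Taking $r=k|h-h'|$ for a fixed $k>0$ yields
$$|q_z(h')-q_z(h)|\le\frac{|b(h')-b(h)|}k+Ck^\nu|h'-h|^\nu.$$
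Sum this over a partition by regular points, and let the mesh tend to zero. The last terms vanish because $\nu>1$. The first terms sum to at most $C/k$, because $b$ is monotone and bounded. Letting $k\to\infty$ shows that every $q_z$ is constant, which contradicts Lemma 10(c).

**Part (b).** By (5), $q_z(h)$ is the right derivative of $F_z$ at $-\kappa h$. Thus all the $q_z$ are monotone in the same direction, and they are constant if $\kappa=0$. By Lemma 10, $\kappa\ne0$ and the set $\{a\ne0\}$ is dense in $I$.

Suppose that $\rho$ has a kink at $t\in I-(0,D)$. Choose $h\in I$ with $a(h)\ne0$ and $y=h-t\in(0,D)$. For almost every small $r>0$, $F_z$ is differentiable at $r-\kappa h$. Then $\partial\Psi_z(h,r)$ is a horizontal segment of fixed positive length. By the closed graph, $\partial\Psi_z(h,0)$ contains such a segment. By (7), this segment is parallel to the first column of $W(h)^{-1}$, whose second entry is $a(h)\ne0$. This is a contradiction.

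Finally, suppose that $\Psi$ has exponent $\alpha$, and let $\nu=\alpha/(1-\alpha)$. For nearby $h,h'\in I$ with $\kappa(h-h')>0$, (5) gives
$$q_z(h')=\partial_r^+\Psi_z\big(h,\kappa(h-h')\big).$$
Lemma 11 therefore gives $|q_z(h')-q_z(h)|\le C|h'-h|^\nu$, uniformly over labels in $(0,D)$. By Lemma 10(b), $\rho'$ is locally Hölder of order $\nu$ on $h-(0,D)$ whenever $a(h)\ne0$. These intervals cover $I-(0,D)$. ∎

## Appendix E. Proof of Theorem 5

The main task is to show that the vector field $X$ of Lemma 9 is constant.

**Step 1: test points.** We claim that there is $\mu>0$ with the following property. For every $\epsilon>0$, there are slopes $p_-<0<p_+$ and four *test points* $(t,c)\in J\times\mathcal C$ at which:

- the pair $(\rho'(t),\rho(t)-c)$ takes all four values in $\{p_-,p_+\}\times\{-2\mu,2\mu\}$;
- $\rho$ is twice differentiable, with
$$\rho''(t)<\epsilon\,p\,|\rho'(t)|,\qquad p:=\max(p_+,|p_-|).\tag{13}$$

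Under (ii), take two points in each affine piece, on either side of the solution of $\rho(t)=c$.

Under (i), choose $\mu$ with $\rho(J)\pm2\mu\subset\mathcal C$, and let $\eta=\epsilon/2$. Consider points $t_\pm\in J$ of twice differentiability with slopes $p_-<0<p_+$. Suppose that all such points satisfied
$$\eta p_+-\frac{\rho''(t_+)}{p_+}\le\frac{\rho''(t_-)}{|p_-|}-\eta|p_-|.$$
The left-hand values are bounded above and the right-hand values are bounded below, so a real number $\gamma$ would separate them. This would give (2). Hence some pair $t_\pm$ violates the inequality, and both of its points then satisfy (13). Use the costs $\rho(t_+)\pm2\mu$ and $\rho(t_-)\pm2\mu$.

In both cases $h_0\in G$. Below, constants $C$ do not depend on $\epsilon$. In particular, $p\le C$.

**Step 2: a neighborhood.** Let $N$ be the second row of $W(h_0)$. The upper-left entry of $W(h_0)$ equals $m(h_0)\det W(h_0)$, which is nonzero. By Lemma 9, the closed graph and compactness of $\mathcal Y\times\mathcal C$, there is a rectangle $U=I\times(0,r_0)$, with $h_0\in I\subseteq G$ and $I-J\subset(0,D)$, on which:

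- (9) holds, and the first coordinate $X_1(u)$ is nonzero;
- the matrix with rows $X(u)$ and $N$, and its inverse, are uniformly bounded;
- for all $z$, every $\xi\in\partial\Psi_z(u)$ satisfies $|\xi|\le C$ and $|N\cdot\xi-(\rho(h-y)-c)|\le\mu/2$.

At $u=(h,r)$, a test point $(t,c)$ defines the pair $z=(h-t,c)$. For subgradients of $\Psi_z$ at or near $u$, the number $N\cdot\xi$ has the sign of $\rho(t)-c$, and its absolute value lies in $[\mu,3\mu]$.

**Step 3: variation along $X$.** Fix $\epsilon$ and a compact subset of $U$. For $u$ in this subset and sufficiently small $\tau\ne0$, put $X=X(u)$, $u'=u+\tau X$ and $X'=X(u')$. For a test point, take $\xi\in\partial\Psi_z(u)$ and $\xi'\in\partial\Psi_z(u')$. We have
$$\frac{X'\cdot\xi'-X\cdot\xi}\tau=\frac{X\cdot(\xi'-\xi)}\tau+\frac{X'-X}\tau\cdot\xi'.\tag{14}$$
By (9) and (13), the left-hand side has absolute value at most $C\epsilon p|\rho'(t)|$, and $X'\cdot\xi'/\rho'(t)\in[1/2,2]$. The first term on the right is nonnegative, by monotonicity of subgradients.

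Write $(X'-X)/\tau=\theta X'+\zeta N$. One of the four test points makes both $\theta X'\cdot\xi'$ and $\zeta N\cdot\xi'$ nonnegative. For that point, (14) gives
$$\tfrac12|\theta|\,|\rho'(t)|+\mu|\zeta|\le C\epsilon p|\rho'(t)|.$$
Hence $|\theta|\le C\epsilon p$ and $|\zeta|\le C\epsilon p^2$. In particular,
$$|X(u+\tau X(u))-X(u)|\le C\epsilon|\tau|.\tag{15}$$
Substituting the bounds on $\theta$ and $\zeta$ into (14) gives $X\cdot(\xi'-\xi)/\tau\le C\epsilon p^2$ for every test point. Since $\Psi_z(u')\le\Psi_z(u)+\tau X\cdot\xi'$ and $X\cdot\xi=\rho'(t)$, we obtain
$$\Psi_z(u+\tau X)\le\Psi_z(u)+\tau\rho'(t)+C\epsilon p^2\tau^2.\tag{16}$$

**Step 4: $X$ does not depend on $r$.** Keep the two test points whose common slope is the one of $p_\pm$ with absolute value $p$. Let $u=(h,r)$ and $\tilde u=(h,\tilde r)$ be nearby points of a compact vertical segment of $U$. Put $\tilde X=X(\tilde u)$, and take $\xi_z\in\partial\Psi_z(u)$ and $\tilde\xi_z\in\partial\Psi_z(\tilde u)$. Compare (16) with
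$$\Psi_z(u+\tau X)\ge\Psi_z(\tilde u)+\tilde\xi_z\cdot(u-\tilde u)+\tau X\cdot\tilde\xi_z.$$
Use $\tilde X\cdot\tilde\xi_z=\rho'(t)$ and $\Psi_z(u)-\Psi_z(\tilde u)\le\xi_z\cdot(u-\tilde u)$ to get
$$\tau\,(X-\tilde X)\cdot\tilde\xi_z\le|r-\tilde r|\,|\xi_{z,2}-\tilde\xi_{z,2}|+C\epsilon p^2\tau^2.$$
Choosing $\tau=\pm|r-\tilde r|/(p\sqrt\epsilon)$ yields
$$|(X-\tilde X)\cdot\tilde\xi_z|\le p\sqrt\epsilon\,\big(|\xi_{z,2}-\tilde\xi_{z,2}|+C|r-\tilde r|\big).$$

Write $X-\tilde X=\theta\tilde X+\zeta N$. For one of the two test points, the left-hand side is at least $|\theta|p+|\zeta|\mu\ge p|X-\tilde X|/C$. Therefore,
$$|X-\tilde X|\le C\sqrt\epsilon\,\Big(|r-\tilde r|+\sum_z|\xi_{z,2}-\tilde\xi_{z,2}|\Big),$$
where the sum is over the two test points.

Sum this inequality over a sufficiently fine partition of the segment, fixing one subgradient of each $\Psi_z$ at each partition point. The coordinates $\xi_{z,2}$ are monotone in $r$ and bounded, so their increments telescope. The values of $X$ at the endpoints thus differ by at most $C\sqrt\epsilon$. Since $\epsilon$ is arbitrary, $X$ depends only on $h$.

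**Step 5: separation.** Now (15) reads $|X(h+\tau X_1(h))-X(h)|\le C\epsilon|\tau|$, for every $\epsilon$ and all sufficiently small $\tau$. Since $X_1(h)\ne0$, the derivative of $X$ is zero at every point of $I$. Hence $X$ is constant.

Put $\lambda=1/X_1$ and $\kappa=X_2/X_1$. By (9), along each line of direction $(1,\kappa)$ in $U$, the derivative of $\Psi_z$ is $\lambda\rho'(h-y)$ almost everywhere. Integrating gives (5) on $U$, and continuity extends it to $r=0$. Each $F_z$ is convex because $\Psi_z(h,\cdot)$ is. Also $\lambda>0$, because $\Psi_z$ is convex along these lines and $\rho$ is not affine on $h_0-(0,D)$. Theorem 4(b) now shows that $\kappa\ne0$ and that $\rho$ is differentiable on $I-(0,D)$.

**Step 6: identification.** Fix $h\in I$ and a test point. By (8) and the continuity of $a$ and $m$, as $\delta\to0$,
$$\frac{q_z(h+\delta)-q_z(h)}\delta=A_\delta\,\rho'(t)+B_\delta\,(\rho(t)-c)+a(h)\rho''(t)+o(1),$$
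where
$$A_\delta=\frac{a(h+\delta)-a(h)}\delta+m(h),\qquad B_\delta=\frac{m(h+\delta)-m(h)}\delta.$$
By (5), the left-hand side has the weak sign of $-\kappa$. For each $\delta$, choose the test point for which the first two terms on the right have the weak sign of $\kappa$. Then
$$|A_\delta|\,|\rho'(t)|+2\mu|B_\delta|\le|a(h)|\rho''(t)+o(1).$$
By (13), $\limsup|A_\delta|$ and $\limsup|B_\delta|$ are at most $C\epsilon$. Since $\epsilon$ is arbitrary, $m'=0$ and $a'=-m$ on $I$. Thus $m$ is a positive constant, and $a(h)=m(h_*-h)$ for some $h_*$.

Finally, put $s=h-r/\kappa$, so that $F_z(r-\kappa h)=F_z(-\kappa s)$. For $s\in I$, (8) gives
$$\frac{d}{ds}F_z(-\kappa s)=-\kappa q_z(s)=\kappa m\big[c-\rho(s-y)-(h_*-s)\rho'(s-y)\big]$$
almost everywhere. Integrating from $h_0$ to $s$ gives the stated formula. ∎
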